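# On the Number of Sources Needed for Fractional Linear Solvability to Depend on the Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Rai proved that, for any rate $\frac kn$, every finite or co-finite set of primes is the set of characteristics in which some network has a rate $\frac kn$ fractional linear network coding solution. The number of sources in their networks grows with the primes and with $n$. We find the least possible number of sources, for acyclic networks with unit capacity edges in which several terminals may demand the same message. It is $\lfloor n/k\rfloor+2$ for every such set other than the empty set and the set of all primes. With fewer sources, linear codes attain the rate $\frac kn$ over every finite field whenever non-linear codes approach it, and this can be tested in polynomial time. With $\lfloor n/k\rfloor+2$ sources, linear codes can fall short, and the existence of a rate $\frac kn$ linear solution is undecidable. For multiple-unicast networks the least number of sessions is $n/k+O(1)$, where the constant depends only on the set of primes.

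## I. Introduction

When a network has a single source, network coding attains the min-cut bound [1], and linear codes do so over every large enough finite field [2], [3]. The characteristic of the field is then irrelevant. With several sources this is no longer so. Dougherty, Freiling and Zeger used networks that require different characteristics to prove that linear codes are insufficient [4]. At rate $1$, any finite or co-finite set of characteristics can be prescribed, both for scalar linear codes [5] and for vector linear codes [6].

Das and Rai [7] extended this to every rate $\frac kn$, first for general demands and then for multiple-unicast networks. Later work bounded the linear capacity in the excluded characteristics [8], [9]. The networks of [7] have $(q+1)n$ sources, where $q$ is the product of the prescribed or excluded primes. Their conversion to multiple-unicast networks adds $n$ sources for each repeated demand. We ask how many sources are really needed at a given rate.

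The closest earlier results concern two sources or rate $1$. Solvability of networks with two unit-rate multicast sessions can be decided in polynomial time [10], [11]. On the other hand, two messages suffice to simulate general problems [12], [13], but in those reductions the rates or the edge capacities depend on the problem being simulated. These results do not say where the change of behaviour occurs when the edges have unit capacity and the common rate is fixed in advance.

In this paper we show that, for acyclic networks with $s\ge2$ sources and arbitrary demands, it occurs exactly at the rate $\frac1{s-1}$. At or below this rate, a polynomial-time cut test decides solvability, and neither the characteristic nor non-linear coding makes a difference. At every rational rate above it, networks with $s$ sources encode arbitrary systems of matrix equations. For example, two sources can single out any prime at rate $\frac{1001}{1000}$, and can single out none at rate $1$. For multiple-unicast networks we determine the least number of sessions up to an additive constant that depends on the set of primes but not on the rate.

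Several of our tools are borrowed. Choosing coding vectors greedily in general position goes back to [2], [3]. Encoding equations by points and lines is von Staudt's method, which was applied to networks in [5] and to matrix equations in [14]. Undecidability is inherited from a theorem of Kühne and Yashfe [15]. Our multiple-unicast networks are index coding problems, whose connection with matroids and with the characteristic was developed in [16], [17]. The main new steps are the cut test and a two-source construction for every rational rate greater than $1$.

Section II fixes the model and notation. Section III treats networks with at most $\lfloor n/k\rfloor+1$ sources, and Section IV constructs networks with one source more. Section V deals with multiple-unicast networks. Section VI concludes.

## II. Preliminaries

### A. Networks and codes

A network is a finite directed acyclic graph with edge set $E$, in which parallel edges are allowed. It has $s$ sources, which have no incoming edges and generate independent messages. Each terminal has no outgoing edges and demands one message. The network is *multiple-unicast* if each message is demanded by exactly one terminal. We write $In(v)$ for the set of edges entering $v$.

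In a $(k,n)$ code over a finite alphabet, each message consists of $k$ symbols, and each edge carries $n$ symbols computed from what its tail knows. The code is a *solution* if every terminal recovers its demand. The *coding capacity* is the supremum of $k/n$ over all solutions. The *linear capacity* over a finite field $\mathbb F$ is the same supremum over $\mathbb F$-linear solutions. For coprime $k$ and $n$, a *rate $\frac kn$ linear solution* is a $(dk,dn)$ linear solution for some $d\ge1$.

We describe a $(k,n)$ linear code over a ring $R$ by its linear forms. Let $X_i\cong R^k$ be the free left module on the symbols of source $i$. Put $X_A=\bigoplus_{i\in A}X_i$ and $W=X_{\{1,\dots,s\}}$. A code assigns submodules of $W$ to the nodes and edges as follows:

1. $U_v=X_i$ if $v$ is source $i$, and $U_v=\sum_{e\in In(v)}U_e$ for any other node.
2. $U_e$ is generated by $n$ elements of $U_{tail(e)}$.

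It is a solution if $X_j\subseteq U_t$ whenever the terminal $t$ demands message $j$. Cutting the local coding matrices into blocks shows that a $(dk,dn)$ solution over $\mathbb F$ is the same thing as a $(k,n)$ solution over the matrix ring $M_d(\mathbb F)$.

### B. Limit rings

The following standard rings let us treat solutions and capacities together. Take finite fields $\mathbb F_i$, positive integers $d_i$ and a non-principal ultrafilter $\omega$ on the indices. The associated *limit ring* is
$$R=\prod_i M_{d_i}(\mathbb F_i)\Big/\Big\{(A_i):\lim_\omega \operatorname{rank}(A_i)/d_i=0\Big\}.$$
A constant sequence gives $M_d(\mathbb F)$, and a reader interested only in exact solutions may keep to this case. If $R$ is a limit ring, so is $M_m(R)$.

A matrix over $R$ lifts to a sequence of matrices over fields, and each of these has a rank normal form. This gives the following facts (see [18] for the general theory).

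1. Finitely generated submodules of $R^m$ are direct summands, and are closed under sums and intersections.
2. Such modules and their quotients by one another have a real dimension, the limit of the normalized ranks. It is non-negative and additive on direct sums, and $\dim R=1$.
3. Two such modules are isomorphic if and only if they have the same dimension.

So the usual dimension counts of linear algebra apply. In particular, an inclusion between modules of equal dimension is an equality, any $m$ generators of $R^m$ form a basis, and one-sided inverses in $R$ are two-sided.

**Lemma 1.** *Suppose a network has $(K_i,N_i)$ linear solutions over fields $\mathbb F_i$, with $\liminf K_i/N_i\ge k/n$. Then it has a $(k,n)$ solution over a limit ring of the rings $M_{N_i}(\mathbb F_i)$.*

*Proof.* Repeat the $i$th solution $n$ times. Then drop message coordinates, or add unused ones, to obtain a $(kN_i,nN_i)$ code. Each terminal recovers all but at most $\max(0,kN_i-nK_i)$ coordinates of its demand, and this number divided by $N_i$ tends to $0$. Cut the local coding matrices into $N_i\times N_i$ blocks. In the limit ring the decoding identities hold exactly. ∎

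### C. Conventions for building networks

A node $v$ *reads* a node $u$ if there are $sk$ parallel edges from $u$ to $v$. These can convey all of $U_u$. An *$m$-bundle fed by* $u_1,u_2,\dots$ is a new node whose only incoming edges are $m$ parallel edges from another new node, which reads $u_1,u_2,\dots$. Its module can be any submodule of $\sum U_{u_i}$ with $mn$ generators.

In constructions we write $u$ for $U_u$, and we name a source by its module. The *test* $X_j\subseteq u_1+u_2+\cdots$ is a terminal that reads $u_1,u_2,\dots$ and demands message $j$.

## III. A network with at most $\lfloor n/k\rfloor+1$ sources has a rate $\frac kn$ solution in every characteristic or in none

The condition $s\le\lfloor n/k\rfloor+1$ is the same as $(s-1)k\le n$.

We first record which messages each node and edge is forced to determine. Let $D$ be the smallest assignment of subsets of $\{1,\dots,s\}$ to the nodes and edges that obeys the rules below. Paths of length zero are allowed.

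1. If the terminal $t$ demands message $j$, then $j\in D(t)$.
2. $D(e)\subseteq D(tail(e))$ for every edge $e$.
3. If every path to $v$ from a source outside $D(e)$ uses $e$, then $D(v)\subseteq D(e)$.

The rules are monotone, so $D$ exists and is found in polynomial time by applying them repeatedly. It does not depend on $k$ or $n$.

Put $w_j(e)=n-k\,|D(e)\setminus\{j\}|$. A *$(j,v)$-cut* is a set of edges, possibly empty, that meets every path from source $j$ to $v$. Consider the conditions
$$k\,|D(e)|\le n\quad\text{for every edge } e,\tag{1}$$
$$\sum_{e\in\Gamma}w_j(e)\ge k\quad\text{for every node } v,\ \text{every } j\in D(v)\ \text{and every } (j,v)\text{-cut }\Gamma.\tag{2}$$

**Lemma 2.** *If the coding capacity is at least $\frac kn$, then (1) and (2) hold.*

*Proof.* Each condition has the form $\alpha\cdot\frac kn\le\beta$, with fixed non-negative integers $\alpha$ and $\beta$. So it suffices to prove them when a $(k,n)$ solution, linear or not, exists.

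Label each node and edge by the set of messages that it determines in this solution. These labels obey the three rules. For the third, the input of $v$ is a function of the symbols on $e$ and of messages that those symbols determine. Hence the labels contain $D$, and (1) follows.

For (2), take the messages uniform and measure entropy in alphabet symbols. Let $Y_e$ be the content of $e$, and let $M'$ be the list of all messages other than $j$. Since $Y_e$ determines the messages in $D(e)\setminus\{j\}$, we have $H(Y_e\mid M')\le w_j(e)$. The list $M'$ and the contents of $\Gamma$ determine the input of $v$, and therefore message $j$. Thus $k\le\sum_{e\in\Gamma}H(Y_e\mid M')$, which gives (2). ∎

**Lemma 3.** *Suppose $(s-1)k\le n$ and that (1) and (2) hold. Then the network has a $(k,n)$ linear solution over every field with more than $2^{s+|E|}$ elements.*

*Proof.* We visit the nodes in topological order. At each node $v$ we prove
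$$X_{D(v)}\subseteq U_v,\tag{3}$$
and then define the code on the edges leaving $v$, one at a time. At the terminals, (3) says that the code is a solution.

*The code.* Let $e$ leave a node $u$ that satisfies (3). Let $U_e$ be spanned by $X_{D(e)}$ and $n-k|D(e)|$ further vectors of $U_u$. We choose these vectors so that
$$\dim(U_e+Q)=\min\big\{\dim(U_u+Q),\ \dim(X_{D(e)}+Q)+n-k|D(e)|\big\}\tag{4}$$
for every $Q$ that is a sum of some spaces $X_i$ and some previously defined spaces $U_f$. To achieve this, each successive vector must avoid at most $2^{s+|E|}$ proper subspaces of $U_u$. The field is large enough for that.

We draw two consequences from (4).

*(a) If $\dim U_f<n$, then $U_f=X_{A(f)}$, where $A(f)$ is the set of sources that have a path through $f$.*

Indeed, (4) with $Q=0$ gives $U_f=U_{tail(f)}$. Every edge entering $tail(f)$ then has dimension less than $n$, and induction applies.

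Next fix $j$, and let $X_{-j}$ be the sum of the $X_i$ with $i\ne j$. For a set $B$ of edges already treated, put
$$\rho(B)=\dim\Big(X_{-j}+\sum_{f\in B}U_f\Big)-(s-1)k.$$
Let $\kappa(B)$ be the least $w_j$-weight of an edge set that meets every path starting at source $j$ and ending with an edge of $B$.

*(b) $\rho(B)\ge\min\{k,\kappa(B)\}$.*

This is clear for $B=\emptyset$. Otherwise we use induction on the last treated edge $e$ of $B$, and apply (4) with $Q=X_{-j}+\sum_{f\in B\setminus\{e\}}U_f$.

Suppose the first term of (4) is the minimum. If $tail(e)$ is source $j$, then $\rho(B)=k$. If not, then $\rho(B)=\rho(B')$ for $B'=(B\setminus\{e\})\cup In(tail(e))$, and $\kappa(B')\ge\kappa(B)$.

Suppose the second term is the minimum. If $j\in D(e)$, then $\rho(B)=k$. If not, then $\rho(B)=\rho(B\setminus\{e\})+w_j(e)$, while $\kappa(B)\le\kappa(B\setminus\{e\})+w_j(e)$. This proves (b).

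*Proof of (3).* If $v$ is source $i$, then (2) applied to the empty cut gives $D(v)\subseteq\{i\}$. So let $v$ be any other node. From (b) and (2),
$$U_v+X_{-j}=W\quad\text{for all } j\in D(v).\tag{5}$$

We now move a cut backwards from $v$. We maintain a set $A$ of sources and a set $B$ of edges such that $U_v=X_A+\sum_{f\in B}U_f$, and such that every path to $v$ from a source outside $A$ meets $B$. Initially $A=\emptyset$ and $B=In(v)$.

Let $e$ be the last treated edge of $B$, let $u=tail(e)$, and put $Q=X_A+\sum_{f\in B\setminus\{e\}}U_f$. If $U_e+Q=U_u+Q$, replace $e$ in $B$ by $In(u)$, and add $u$ to $A$ if it is a source. Both properties are preserved.

If this process reaches $B=\emptyset$, then $U_v=X_A$, and (5) gives (3). Otherwise it stops at an edge $e$ for which the second term of (4) is strictly smaller than the first. The first term is at most $sk\le n+k$, so
$$\dim(X_{D(e)}+Q)<k\,|D(e)|+k.\tag{6}$$
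Note that $X_{D(e)}\subseteq U_e\subseteq U_v$. There are two cases.

If $|D(e)|\ge s-1$, then $U_v\supseteq X_{-j}$ for some $j$. This gives (3) at once when $j\notin D(v)$, and gives it by (5) when $j\in D(v)$.

If $|D(e)|\le s-2$, then (6) gives $\dim Q<(s-1)k\le n$. By (a), $Q=X_{A'}$, where $A'$ is the union of $A$ and the sets $A(f)$ for $f\in B\setminus\{e\}$. Now (6) forces $A'\subseteq D(e)$. Hence every path to $v$ from a source outside $D(e)$ uses $e$. The third rule gives $D(v)\subseteq D(e)$, and (3) follows. ∎

**Theorem 4.** *For a network with $s$ sources and a rate $\frac kn$ with $(s-1)k\le n$, the following are equivalent.*

1. *The coding capacity is at least $\frac kn$.*
2. *Conditions (1) and (2) hold.*
3. *There is a $(k,n)$ linear solution over every sufficiently large finite field.*
4. *There is a rate $\frac kn$ linear solution over every finite field.*

*Whether they hold can be decided in polynomial time.*

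*Proof.* Lemmas 2 and 3 give the first two implications. A $(k,n)$ solution over an extension of $\mathbb F$ of degree $d$ is a $(dk,dn)$ solution over $\mathbb F$, so the third statement implies the fourth. The fourth clearly implies the first. Finally, the weights $w_j$ are non-negative, so (2) is checked by one minimum cut computation for each pair $(j,v)$. ∎

**Corollary 5.** *If a network with $s\ge2$ sources has coding capacity less than $\frac1{s-1}$, then that capacity is $\frac{m}{m(s-1)+1}$ for some integer $m\ge0$.*

*Proof.* Let $r=\frac kn\le\frac1{s-1}$. Condition (1) is automatic unless $|D(e)|=s$, in which case it reads $r\le\frac1s$. Condition (2) is automatic if some edge of $\Gamma$ has $|D(e)\setminus\{j\}|\le s-2$. Otherwise it reads $m(1-(s-1)r)\ge r$, where $m=|\Gamma|$. By Theorem 4, the capacity is the least of these finitely many bounds on $r$. ∎

## IV. A network with $\lfloor n/k\rfloor+2$ sources having a rate $\frac kn$ solution iff given equations have a matrix root

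Throughout this section $R$ is a limit ring, $k$ and $n$ are coprime, and $\mathcal F$ is a finite set of non-zero integer polynomials in non-commuting variables $\xi_1,\xi_2,\dots$. A *root* of $\mathcal F$ is a common zero of its members. None of the constructions depends on $R$.

### A. Plane systems, and three sources at rate 1

A *plane system* is a finite ordered list of points, together with some triples called *bases* and some *incidences*, written $w\in uv$. The first three points form a basis, called the *frame*. We require the following.

1. Every point lies in a basis. For every incidence $w\in uv$, the pair $u,v$ lies in a basis.
2. A point $w$ outside the frame is the left side of at most one incidence $w\in uv$, and then $u$ and $v$ precede $w$.

A *realization* over $R$ assigns a vector of $R^3$ to each point, so that every basis generates $R^3$ and $w\in Ru+Rv$ for every incidence. The next lemma is von Staudt's construction, arranged to meet these requirements.

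**Lemma 6.** *From $\mathcal F$ one can construct a plane system that is realizable over $R$ if and only if $\mathcal F$ has a root in $R$.*

*Proof.* Call the frame $a,b,c$. Multiplying a point on the left by a unit affects no condition, so we identify points up to units. For $t\in R$ put
$$\lambda(t)=a+tc,\qquad \mu(t)=b+tc,\qquad \tau(t)=a-tb,\qquad \sigma(t)=a+b+tc.$$

The incidence $a\in uc$ holds exactly when $u$ has the form $\lambda(t)$. Indeed, if $a=\alpha u+\gamma c$, then comparing coefficients of $a$ shows that $\alpha$ is a unit. In the same way $b\in uc$ imposes the form $\mu$, and $a\in ub$ imposes the form $\tau$.

Introduce a point $g$ of the form $\tau$ with $b\in ga$, and a point $g'$ of the form $\mu$ with $c\in g'b$. These incidences make both parameters units. After rescaling $b$ and then $c$, we have $g=a+b=\tau(-1)$ and $g'=\mu(1)$.

To impose the form $\sigma$ on a point $u$, add a point $h$, the bases $\{h,a,c\}$ and $\{u,a,c\}$, and the incidences $h\in gc$ and $c\in uh$. Up to units we then have $h=\sigma(t')$ and $u=u_1a+b+u_3c$. Writing $c=\beta u+\beta'h$ gives
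$$\beta'=-\beta,\qquad\beta(u_1-1)=0,\qquad\beta(u_3-t')=1.$$
So $\beta$ is a unit and $u_1=1$. Conversely, $u=\sigma(t)$ meets these conditions with $h=\sigma(t-1)$.

Now introduce a new point $w$ with an incidence $w\in uv$ and an imposed form. Comparing coefficients shows that $w$ exists and is uniquely determined in each of the following cases.

| $u$ | $v$ | imposed form | resulting $w$ |
|---|---|---|---|
| $\lambda(t)$ | $\mu(t')$ | $\sigma$ | $\sigma(t+t')$ |
| $\sigma(t)$ | $\lambda(t')$ | $\mu$ | $\mu(t-t')$ |
| $\tau(t)$ | $\mu(t')$ | $\lambda$ | $\lambda(tt')$ |

For each variable introduce a point of the form $\tau$, and let its parameter be the value of $\xi_i$. Using $a=\lambda(0)$, $b=\mu(0)$ and $g=\tau(-1)$, the three operations produce $\mu(t-t')$ from $\mu(t)$ and $\mu(t')$. They also produce $\mu(\xi_it)$ from $\mu(t)$. Starting from $g'=\mu(1)$, we therefore obtain a point $u=\mu(\varphi)$ for each $\varphi\in\mathcal F$. Add the incidence $b\in ua$, which holds exactly when $\varphi=0$.

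Finally, for every incidence $w\in uv$, add a new point that forms a basis with $u$ and $v$. This adds no restriction, because each pair used above is completed to a basis by one of $a,b,c$. Thus every realization gives a root, and every root gives a realization. ∎

Fix a plane system $\Sigma$ for the rest of the section.

**Lemma 7.** *There is a three-source network that has a $(1,1)$ solution over $R$ if and only if $\Sigma$ is realizable over $R$.*

*Proof.* For the three frame points $o$, let the nodes $e_o$ be the three sources. For any other point $w$, let $e_w$ be a $1$-bundle. It is fed by $e_u$ and $e_v$ if there is an incidence $w\in uv$, and by the three frame nodes otherwise.

For each basis $\{u,v,w\}$, test that $e_u+e_v+e_w$ contains all three messages. For each incidence $o\in uv$ with $o$ in the frame, test $e_o\subseteq e_u+e_v$. A solution is then precisely a realization written in the coordinates of its frame. ∎

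### B. Two sources at a rate greater than 1, other than 2 and 3/2

Let $k>n$, with $(k,n)\ne(2,1),(3,2)$. Choose $m$ so that
$$\ell:=mn-k\quad\text{satisfies}\quad 2\le\ell\le k-1.$$
If $k\ge n+2$, this is possible because the interval $[k+2,2k-1]$ contains at least $n$ integers. If $k=n+1$, then $n\ge3$ and $m=2$ works.

Call the sources $X$ and $Y$, and let $x_1,\dots,x_k$ be the symbols of $X$. A bar denotes the projection from $X\oplus Y$ to $Y$. If $u$ and $v$ are bundles with $m$ edges in total, then
$$X\subseteq u+v\quad\Longrightarrow\quad\dim(\bar u+\bar v)\le mn-k=\ell.\tag{7}$$

We use (7) to build channels narrower than an edge. A *$j$-port* is a subnetwork attached to the two sources, with a distinguished node $v$, that has two properties:

1. In every $(k,n)$ solution over $R$, $\dim\bar v\le j$.
2. For every basis $y_1,\dots,y_k$ of $Y$, some solution of the subnetwork has $v=X+\langle y_1,\dots,y_j\rangle$.

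Each use of a port below is a separate copy.

**Lemma 8.** *There is a $j$-port for every $0\le j\le k$.*

*Proof.* A node that reads $X$ is a $0$-port, and one that reads both sources is a $k$-port. A node that reads $X$ and a $1$-bundle fed by $Y$ is an $n$-port. If $j+j'\le k$, a node that reads a $j$-port and a $j'$-port is a $(j+j')$-port.

Next let $v$ be a $j$-port with $j\ge k-\ell$, and put $j'=j+\ell-k$. Let $m_1=\lceil j'/n\rceil$ and $m_2=m-m_1$. Then
$$m_2n>k+\ell-j'-n=2k-j-n>k-j.$$
Add the following.

1. An $m_1$-bundle $w$ fed by $v$.
2. An $m_2$-bundle $f$ fed by both sources.
3. The tests $X\subseteq w+f$ and $Y\subseteq v+f$.
4. A node $v'$ that reads $w$ and $X$.

In a solution, $\bar w\subseteq\bar v$ and $\bar v+\bar f=Y$. By (7),
$$\dim\bar v-\dim\bar w\ \ge\ \dim(\bar v+\bar f)-\dim(\bar w+\bar f)\ \ge\ k-\ell.$$
Hence $\dim\bar v'\le j'$.

Conversely, suppose $v=X+\langle y_1,\dots,y_j\rangle$. Send $y_1,\dots,y_{j'}$ to $w$ and $y_{j+1},\dots,y_k$ to $f$. This fills $\ell$ of the $mn$ places on the two bundles. Put $x_1,\dots,x_k$ in the other $k$ places. Both tests pass, so $v'$ is a $j'$-port.

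Taking $j=k$ gives an $\ell$-port. Let $J$ be the set of $j\in\{0,\dots,k-1\}$ for which a $j$-port exists. It is closed under $j\mapsto j+\ell \bmod k$: add an $\ell$-port if $j<k-\ell$, and use the construction above otherwise. So membership in $J$ depends only on the residue modulo $\gamma=\gcd(k,\ell)$.

Since $\gamma\le k/2$, two least residues have sum less than $k$. The residues occurring in $J$ are therefore closed under addition. They include $n$, which is coprime to $\gamma$. Hence all residues occur. ∎

**Lemma 9.** *For $(k,n)$ as above, there is a two-source network that has a $(k,n)$ solution over $R$ if and only if $\Sigma$ is realizable over $R$.*

*Proof.* Introduce auxiliary points $z_1,\dots,z_{k-3}$. The network has the following parts.

1. For each point $p$, auxiliary or in $\Sigma$, a $1$-bundle $e_p$ fed by a $1$-port.
2. For each basis $\{u,v,w\}$, the test $Y\subseteq X+e_u+e_v+e_w+\sum_i e_{z_i}$.
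3. For each incidence $w\in uv$, an $(m-1)$-bundle $f$ fed by both sources, a $(k-\ell)$-port $g$, the test $Y\subseteq f+g$, and the tests
$$X\subseteq f+e_p\qquad\text{for } p\in\{u,v,w,z_1,\dots,z_{\ell-2}\}.$$

Suppose there is a solution. Each $\bar e_p$ has dimension at most $1$. Each test in part 2 therefore writes $Y$ as a direct sum of $k$ modules of dimension exactly $1$. Put $Z=\sum_i\bar e_{z_i}$, so that $Y/Z\cong R^3$. For each point $p$ of $\Sigma$, the image of $\bar e_p$ in $Y/Z$ is isomorphic to $R$, and we assign to $p$ a generator of that image. Every basis then generates $Y/Z$.

Consider an incidence $w\in uv$. The test $Y\subseteq f+g$ gives $\dim\bar f\ge\ell$. By (7), $\dim(\bar f+\bar e_p)\le\ell$ for each listed $p$. So $\bar f$ has dimension $\ell$ and contains all these $\bar e_p$. It contains $\ell-2$ dimensions of $Z$, so its image in $Y/Z$ has dimension at most $2$.

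This image contains $u$, $v$ and $w$. The module $Ru+Rv$ has dimension $2$, because $u$ and $v$ lie in a basis. Hence $w\in Ru+Rv$, and we have a realization.

Conversely, take a realization in $\langle y_1,y_2,y_3\rangle$, where $y_1,\dots,y_k$ are the symbols of $Y$, and put $z_i=y_{3+i}$. Every point $p$ belongs to a basis of $Y$, so its port can supply $X+\langle p\rangle$. Let $e_p$ carry
$$x_1+p,\ x_2,\dots,x_n.$$
The tests in part 2 pass. For an incidence $w\in uv$, let $f$ carry the $\ell+k-n=(m-1)n$ forms
$$u,\ v,\ z_1,\dots,z_{\ell-2},\ x_{n+1},\dots,x_k.$$
Each listed $p$ lies in $f$, so $X\subseteq f+e_p$. Choose a basis $\{u,v,t\}$ of $\Sigma$, and let $g$ supply the $k-\ell$ forms $t,z_{\ell-1},\dots,z_{k-3}$. Then $Y\subseteq f+g$. ∎

### C. Two sources at the rates 2 and 3/2

At these rates we represent a point by a whole edge.

**Lemma 10.** *Let $(k,n)$ be $(2,1)$ or $(3,2)$. There is a two-source network that has a $(k,n)$ solution over $R$ if and only if $\Sigma$ is realizable over $M_n(R)$.*

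*Proof.* A realization over $M_n(R)$ amounts to assigning to each point a submodule of $R^{3n}$ with $n$ generators, so that bases span and incidences are inclusions. Build the following network.

1. For each frame point $o$, a $1$-bundle $e_o$ fed by both sources. For the other points, $1$-bundles fed as in Lemma 7.
2. A $(2k/n-3)$-bundle $z$ fed by both sources. For each basis $\{u,v,w\}$, tests that $e_u+e_v+e_w+z$ contains $X$ and $Y$.
3. For each incidence $o\in uv$ with $o$ in the frame, a $1$-bundle $e'$ fed by $e_u$ and $e_v$, an $\alpha$-bundle $f$ and a $\beta$-bundle $g$ fed by both sources, and the six tests
$$X\subseteq e_o+f,\qquad X\subseteq e'+f,\qquad Y\subseteq X+f+g,$$
$$Y\subseteq e_o+g,\qquad Y\subseteq e'+g,\qquad X\subseteq Y+f+g.$$

The numbers $\alpha$ and $\beta$ depend on the frame point and are listed in the table below. In every case $(\alpha+\beta+1)n=2k$.

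Suppose there is a solution. By part 2, the sum $\Pi$ of the three frame modules has dimension $3n$. It contains every $e_w$, and every basis spans it.

In part 3 we have $X+f+g=W$, so $\dim(X+f)\ge2k-\beta n=(\alpha+1)n$. Also $X+f\subseteq e_o+f$, and $e_o+f$ has $(\alpha+1)n$ generators. It follows that $X+f=e_o+f$ has dimension $(\alpha+1)n$, and that $\dim e_o=n$. Similarly $Y+g=e_o+g$ has dimension $(\beta+1)n$.

The intersection $(X+f)\cap(Y+g)$ therefore contains $e_o$ and has dimension $(\alpha+\beta+2)n-2k=n$. So it equals $e_o$. By the same argument it equals $e'$. Thus $e_o=e'\subseteq e_u+e_v$, and we have a realization in $\Pi\cong R^{3n}$.

Conversely, given a realization, identify its frame with the modules $e_o$ in the table. Let each $e_w$ carry its point, and put $e'=e_o$. For $(k,n)=(2,1)$ put $z=\langle x_2\rangle$. In the last row, $\{i,j,l\}=\{1,2,3\}$.

| $(k,n)$ | $e_o$ | $(\alpha,\beta)$ | $f$ | $g$ |
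|---|---|---|---|---|
| $(2,1)$ | $\langle y_i\rangle,\ i=1,2$ | $(2,1)$ | $\langle x_1+y_i,\ x_2\rangle$ | $\langle y_{3-i}\rangle$ |
| $(2,1)$ | $\langle x_1\rangle$ | $(1,2)$ | $\langle x_2\rangle$ | $\langle y_1+x_1,\ y_2\rangle$ |
| $(3,2)$ | $\langle x_i,y_i\rangle,\ i=1,2,3$ | $(1,1)$ | $\langle x_j+y_i,\ x_l\rangle$ | $\langle y_j+x_i,\ y_l\rangle$ |

With these choices all the tests pass. ∎

### D. Arbitrary rates

**Lemma 11.** *From a network $\mathcal N$ one can construct a network $\mathcal N^+$ with one more source, such that $\mathcal N^+$ has a $(k,n+k)$ solution over $R$ if and only if $\mathcal N$ has a $(k,n)$ solution over $R$.*

*Proof.* Add a source $Z$. Replace each edge $(u,v)$ by a $1$-bundle $e$ that is fed by $u$ and $Z$ and is read by $v$. Add the test $Z\subseteq e$.

A solution of $\mathcal N$ extends by sending the $k$ symbols of $Z$ alongside the old $n$ symbols. Conversely, in a solution of $\mathcal N^+$ each bundle has the form $Z\oplus e_0$, where $e_0$ is its projection along $Z$. Since the bundle has $n+k$ generators, $R^{n+k}\cong Z\oplus e_0\oplus K$ for some module $K$. Then $e_0\oplus K\cong R^n$, so $e_0$ has $n$ generators. The modules $e_0$ form a solution of $\mathcal N$. ∎

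**Theorem 12.** *Let $k$ and $n$ be coprime and let $s\ge\lfloor n/k\rfloor+2$. Put $\nu=2$ if $k=3$ and $n\equiv2\pmod3$, and $\nu=1$ otherwise. From $\mathcal F$ one can effectively construct a network with $s$ sources that has a $(k,n)$ solution over a limit ring $R$ if and only if $\mathcal F$ has a root in $M_\nu(R)$.*

*In particular, it has a $(dk,dn)$ linear solution over a finite field $\mathbb F$ if and only if $\mathcal F$ has a root in $\nu d\times\nu d$ matrices over $\mathbb F$.*

*Proof.* Take $\Sigma$ from Lemma 6. If $k=1$, start with Lemma 7 and apply Lemma 11 exactly $n-1$ times.

If $k>1$, let $n_0$ be the remainder of $n$ modulo $k$. Then $0<n_0<k$, and $n_0$ is coprime to $k$. Start with Lemma 9 or Lemma 10 for $(k,n_0)$, and apply Lemma 11 exactly $\lfloor n/k\rfloor$ times.

In both cases the network has $\lfloor n/k\rfloor+2$ sources. Any further source is read only by a terminal of its own. ∎

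**Theorem 13.** *Let $\frac kn$ be a positive rational number in lowest terms. Let $P$ be a finite or co-finite set of primes, other than the empty set and the set of all primes. Among networks that have a rate $\frac kn$ linear solution exactly when the characteristic belongs to $P$, the least number of sources is*
$$\lfloor n/k\rfloor+2.$$
*The minimum is attained by a network that has a $(k,n)$ linear solution over every finite field with characteristic in $P$, and whose linear capacities over all other finite fields are bounded by a constant less than $\frac kn$.*

*Proof.* With fewer sources, Theorem 4 turns a solution over one finite field into a solution over every finite field. This gives the lower bound.

If $P$ is finite, let $q$ be the product of its members and put $\mathcal F=\{q\}$. If $P$ is co-finite, let $q$ be the product of the missing primes and put $\mathcal F=\{q\xi_1-1\}$. Take the network of Theorem 12. Over a field with characteristic in $P$, the system $\mathcal F$ has a scalar root, so there is a $(k,n)$ solution.

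Suppose the linear capacities over the other fields had supremum at least $\frac kn$. Lemma 1 would give a solution over a limit ring $R$ built from those fields, and hence a root in $M_\nu(R)$. But $q$ is a unit of $R$ in the finite case, and $q=0$ in $R$ in the co-finite case. In neither case is there a root. ∎

The other conclusions of Theorem 4 fail at the same threshold.

**Corollary 14.** *Fix a rate $\frac kn$ and a number of sources $s\ge\lfloor n/k\rfloor+2$.*

1. *Some network with $s$ sources has coding capacity at least $\frac kn$, while its linear capacities over all finite fields are bounded by a constant less than $\frac kn$.*
2. *For each finite field $\mathbb F$, it is undecidable whether a network with $s$ sources has a rate $\frac kn$ linear solution over $\mathbb F$.*

*Proof.* For the first part we combine two characteristics, as in [4]. Take the networks of Theorem 13 for $P=\{2\}$ and for its complement, extended to $s$ sources, and identify their sources. Every finite field is excluded by one of the two halves, which bounds the linear capacities.

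For $p=2,3$ and large $N$, put $d_p=\lfloor N/(n\log_2p)\rfloor$ and $K=\lfloor\min_p d_pk\log_2p\rfloor$. A message of $K$ bits can be encoded in $\mathbb F_p^{d_pk}$, and an element of $\mathbb F_p^{d_pn}$ can be encoded in $N$ bits. Running the two halves over $\mathbb F_2$ and $\mathbb F_3$ gives a binary $(K,N)$ solution, and $K/N\to k/n$.

For the second part, Kühne and Yashfe [15, Theorem 1.3] proved that the following problem is undecidable over any fixed field. Given a matroid, is there a $d\ge1$ and an assignment of $d$-dimensional subspaces to its elements, such that every subset spans a space of $d$ times its rank?

We may assume that the matroid has no loops. Let its rank be $\rho$, and give each element a row of $\rho$ variables. With further variables, write equations saying that the rows of each basis form an invertible matrix. Also write equations saying that the row of each element spanned by an independent set is a left linear combination of the rows of that set.

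This system has a root in $M_d(\mathbb F)$ exactly when the required assignment exists for $d$. A root of size $d$ gives one of size $2d$ by a direct sum, so the factor $\nu$ is immaterial. Theorem 12 completes the reduction. ∎

## V. A multiple-unicast network with $n/k+O(1)$ sessions having a rate $\frac kn$ solution iff the characteristic belongs to a given set

The lower bound of Theorem 13 applies to multiple-unicast networks, but the networks of Section IV have many terminals for each message. We now match the lower bound up to an additive constant.

Fix $P$ and $\mathcal F$ as in Theorem 13, and let $\Sigma$ be the plane system of Lemma 6. Define a multiple-unicast network $\mathcal I$ as follows.

1. There is one session $(B,w)$ for each basis $B$ of $\Sigma$ and each point $w\in B$.
2. There is one $3$-bundle, fed by all sources and read by all terminals.
3. The terminal $(B',w)$ also reads every source other than its own, with these exceptions: it does not read the source $(\{u,v,t\},t)$ if $w\in\{u,v\}$ or if $w\in uv$ is an incidence.

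In each exception $t\ne w$, since $\Sigma$ is realizable over some field.

**Lemma 15.** *The network $\mathcal I$ has a $(1,1)$ solution over a limit ring $R$ if and only if $\Sigma$ is realizable over $R$.*

*Proof.* Write the content of the bundle as $\sum_iV_ix_i$, where $x_i$ is the symbol of session $i$ and $V_i$ is a column of length $3$. Terminal $i$ can decode exactly when some row $G_i$ satisfies $G_iV_i=1$ and $G_iV_{i'}=0$ for every other source $i'$ that it does not read.

Given a realization, let $G_{(B,w)}$ be the vector of $w$. Let the columns $V_{(B,w)}$, for $w\in B$, be the dual basis of $B$. All the required equations hold.

Conversely, take a solution and a basis $B=\{u,v,t\}$. The three rows and the three columns belonging to $B$ form inverse matrices. So the rows are a basis of $R^3$, and a row annihilates $V_{(B,t)}$ exactly when it lies in $RG_{(B,u)}+RG_{(B,v)}$.

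If $u$ also lies in a basis $B'$, then $G_{(B',u)}$ annihilates $V_{(B,v)}$ and $V_{(B,t)}$, so it lies in $RG_{(B,u)}$. By symmetry, the module $RG_{(B,u)}$ depends only on $u$. Assign a generator of this module to $u$. The remaining exceptions in part 3 give the incidences. ∎

**Theorem 16.** *Let $P$ be a finite or co-finite set of primes, other than the empty set and the set of all primes. There is a constant $C_P$ such that, for every rate $\frac kn$, some multiple-unicast network with at most $n/k+C_P$ sessions has a rate $\frac kn$ linear solution exactly when the characteristic belongs to $P$. No such network has fewer than $\lfloor n/k\rfloor+2$ sessions.*

*Proof.* The lower bound is part of Theorem 13. Call a finite field *excluded* if its characteristic is not in $P$. By Lemmas 1, 6 and 15, the argument of Theorem 13 gives a number $\theta\in(0,1)$ that bounds the linear capacity of $\mathcal I$ over all excluded fields.

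Suppose that, over an excluded field, $\Lambda$ linear forms in messages of length $K$ allow all terminals of $\mathcal I$ to decode with the help of the sources they read. Three repetitions give a $(\min\{3K,\Lambda\},\Lambda)$ solution of $\mathcal I$. Hence
$$\Lambda\ge3K/\theta.\tag{8}$$

Fix $L$ with $3L/\theta\ge3L+1$. Given $\frac kn$, let $m$ be the least integer with $mn/k\ge3L$, and put $T=\lfloor mn/k\rfloor-3L$. Then $0\le T<n/k$.

Take $L$ disjoint copies of $\mathcal I$, together with $T$ further sessions whose terminals read no source. Replace the $L$ bundles by a single $m$-bundle, fed by all sources and read by all terminals. This network has fewer than $n/k+C_P$ sessions, where $C_P$ is $L$ times the number of sessions of $\mathcal I$.

If the characteristic is in $P$, use the solution of Lemma 15 $k$ times in each copy, and send the $T$ further messages uncoded. This takes $(3L+T)k\le mn$ symbols, so it is a $(k,n)$ solution.

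Now take a $(K,N)$ linear solution over an excluded field, and let $U$ be the space carried by the bundle. Each terminal reads only sources from its own copy. Every form of $U$ that it uses to recover a symbol therefore involves only messages of that copy. By (8), $U$ meets the space of each copy in dimension at least $3K/\theta$. It also contains the $T$ further messages. Thus
$$mN\ge\dim U\ge(3L+1+T)K=(\lfloor mn/k\rfloor+1)K,$$
and so $K/N<k/n$. ∎

## VI. Conclusion

For acyclic networks with unit capacity edges and arbitrary demands, linear solvability at rate $\frac kn$ can depend on the characteristic exactly when the number $s$ of sources satisfies $(s-1)\frac kn>1$. Once this holds, every finite or co-finite set of characteristics can be prescribed with no further sources. The same inequality marks where linear codes can become insufficient, and where linear solvability passes from polynomial time to undecidable. For multiple-unicast networks we found the least number of sessions up to a constant depending on the set of primes. Its exact value is not determined here.
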